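# Round-Optimal Distributed Non-smooth Learning beyond Euclidean Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many communication rounds $m$ machines need to match centralized learning with convex Lipschitz losses in a general norm. The standard method relays a mirror descent iterate and takes $m$ rounds. We show that $O(Um^{1/q})$ rounds suffice, where $N^{-1/q}$ is the mirror descent rate on $N$ samples and $U$ is the unconditionality constant of martingale differences in the norm. This gives $O_p(m^{1/\max\{p,2\}})$ rounds for the $\ell_p$ and Schatten-$p$ norms, and $O(\sqrt m\log d)$ rounds for the $\ell_1$ and trace norms. In high dimension, these counts are optimal up to logarithmic factors among all protocols with messages of polynomial length. We also construct norms in which the relay is essentially optimal.

## 1 INTRODUCTION

Many high-dimensional learning problems are tractable only in a non-Euclidean geometry. For instance, a linear classifier with an $\ell_1$ constraint and bounded features can be learned from a number of samples logarithmic in the dimension, whereas a Euclidean analysis gives a polynomial number. Mirror descent attains such rates for arbitrary convex Lipschitz losses, but it is sequential. When the data are spread over $m$ machines, its iterate must visit them one after another, which costs $m$ rounds of communication.

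It is not clear that the geometry permits anything faster. The usual way to save rounds is to smooth the local objectives and then accelerate. This works best when the squared norm is both smooth and strongly convex, which forces the norm to be essentially Euclidean (Kwapień, 1972). Acharya et al. (2019) gave communication-efficient serial algorithms for $\ell_1$-bounded models and asked whether a parallel speed-up is possible. On the other side, Arjevani and Shamir (2015) asked for multi-round lower bounds that make no structural assumption on the algorithm.

We answer both questions for non-smooth learning, measuring speed-up in rounds. Suppose each machine holds $n$ samples and the norm has martingale cotype $q$ with constant $\Gamma$, so that the centralized guarantee is $\Gamma(mn)^{-1/q}$. We show that $T$ rounds give excess risk at most
$$
\Gamma\left(\frac1{(mn)^{1/q}}+\frac{5U}{T\,n^{1/q}}\right),
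$$
where $U$ is the unconditional martingale difference (UMD) constant of the norm. Each message names one point of a net of the parameter set. Its length can therefore be logarithmic in the dimension.

For $\ell_p$ we also give an explicit deterministic protocol whose steps are convex programs. We prove lower bounds that match up to logarithmic factors for every $\ell_p$ and Schatten-$p$ norm with $1\le p<\infty$. Finally, we show that the assumptions behind mirror descent do not by themselves allow any polynomial speed-up: in some norms, nearly $m$ rounds are necessary.

### 1.1 Related Work

Our communication model is that of Arjevani and Shamir (2015). Their multi-round lower bounds are Euclidean, restrict the algorithm to certain linear operations, and do not cover randomly partitioned data. Statistical similarity is known to save rounds for classes of smooth losses (Shamir et al., 2014; Zhang and Xiao, 2015). For non-smooth Euclidean losses, Woodworth et al. (2018) combine Moreau smoothing with acceleration and obtain an optimization error of order $1/T$, which corresponds to $\sqrt{mn}$ rounds. Their lower bounds, and the $\ell_p$ bounds of Diakonikolas and Guzmán (2020), concern oracle access. Ours allow each machine to know its losses completely.

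Martingale type and cotype describe sequential learnability in normed spaces (Pisier, 1975; Srebro et al., 2011). The UMD property and Burkholder's functions were brought into online learning by Foster et al. (2017), to obtain data-dependent regret bounds. Sherman (2017) obtained a non-Euclidean $1/T$ rate for box-simplex games through area convexity.

Our general protocol exchanges posterior means, as in agreement protocols (Geanakoplos and Polemarchakis, 1982; Aaronson, 2005). We remove the prior by minimax duality, as in Abernethy et al. (2009). Our lower bounds use a variant of the pointer-jumping argument of Viola and Wigderson (2009).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$, $p'=p/(p-1)$ and $p^*=\max\{p,p'\}$. For a random vector $Y$, let $\|Y\|_{L_q}=(\mathbb E\|Y\|^q)^{1/q}$. The covering number $\mathcal N(\mathcal K,\eta)$ is the least number of closed balls of radius $\eta$ that cover $\mathcal K$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$. Their values may change between occurrences.

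## 2 PROBLEM FORMULATION

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, and let $\mathcal K$ be a compact convex subset of its unit ball. A *loss* is a convex $1$-Lipschitz function on $\mathcal K$. For radius $R$ and Lipschitz constant $G$, all risks below are multiplied by $GR$.

Machine $j\in[m]$ holds losses $\ell_{j1},\dots,\ell_{jn}$. All $mn$ losses are drawn independently from an unknown distribution $\mathcal P$ with finite risk $F(\theta)=\mathbb E_{\ell\sim\mathcal P}\,\ell(\theta)$.

In each of $T\ge1$ rounds, every machine broadcasts $B\ge1$ bits. The message may be any function of the machine's losses, the messages of earlier rounds, and shared randomness. Machine 1 then outputs $\widehat\theta\in\mathcal K$. The minimax excess risk is
$$
\mathcal E(m,n,T,B)=\inf_{\text{protocols}}\ \sup_{\mathcal P}\Big\{\mathbb EF(\widehat\theta)-\min_{\mathcal K}F\Big\}.
$$

There are two natural benchmarks. *Centralized* mirror descent uses all $mn$ samples. The *relay* passes the iterate to a new machine in each round and uses about $n\min\{T,m\}$ samples.

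To improve on the relay, suppose for the moment that the losses and a target $u\in\mathcal K$ have a known joint distribution. In round $t$, machine $j$ announces a rounded version of
$$
a_{tj}=\mathbb E\big[u\mid\text{losses of machine }j,\ \text{earlier messages of machines }1,\dots,j\big].\tag{1}
$$
By Jensen's inequality, $a_{tj}$ is on average as good as $u$ for the losses of machine $j$. The announcements interleave with the public posterior means to form a martingale. The difference between their two time averages is therefore $1/T$ times a sum of *every second increment* of a bounded martingale. The UMD property controls exactly such sums.

## 3 EXAMPLES

### 3.1 Sparse Linear Prediction

Let $\mathcal K$ be the $\ell_1$ ball and $\ell(\theta)=\varphi(\langle x,\theta\rangle,y)$, where $\varphi$ is the hinge or quantile loss. If $\|x\|_\infty\le1$, the loss is $1$-Lipschitz in $\ell_1$. The centralized rate is $\sqrt{\log d/(mn)}$.

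### 3.2 Learning with Sublinear Communication

Keep the $\ell_1$ ball, but suppose that $\|x\|_{p'}\le1$ for some $p\in(1,2]$. This is the setting of Acharya et al. (2019), and the relevant norm is $\ell_p$.

Round each coordinate of $\theta\in\mathcal K$ toward zero to a multiple of $1/k$. The error is at most $1/k$ in $\ell_\infty$ and at most $1$ in $\ell_1$, hence at most $k^{-1/p'}$ in $\ell_p$. Therefore
$$
\mathcal N(\mathcal K,k^{-1/p'})\le(2d+1)^k.\tag{2}
$$

### 3.3 Matrix Prediction

Low-rank models for multi-class prediction and collaborative filtering constrain the trace norm of a $d\times d$ parameter matrix. More generally, the Schatten-$p$ norm is the $\ell_p$ norm of the singular values. The linear prediction losses above are $1$-Lipschitz when the feature matrix has Schatten-$p'$ norm at most one.

## 4 THEORETICAL ANALYSIS

The upper bounds follow from regret bounds for arbitrary loss sequences, which are stated in Appendix A. The theorems of this section are proved in Appendix C.

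The two assumptions below concern all $\mathbb R^d$-valued martingales $X_0,\dots,X_N$ on finite probability spaces. Fix $q\in[2,\infty)$ and $\Gamma,U\ge1$.

**Assumption 1 (Martingale cotype).**
$$\sum_{k=1}^N\mathbb E\|X_k-X_{k-1}\|^q\le\Gamma^q\,\mathbb E\|X_N\|^q.$$

**Assumption 2 (Unconditionality).** For all signs $\varepsilon_k\in\{\pm1\}$,
$$\Big\|\sum_{k=1}^N\varepsilon_k(X_k-X_{k-1})\Big\|_{L_q}\le U\,\|X_N-X_0\|_{L_q}.$$

Assumption 1 amounts to the existence of a uniformly convex regularizer (Lemma D.1). It gives the mirror descent rate $\Gamma N^{-1/q}$. Assumption 2 plays no role in that rate. The following constants are known.

| Norm | $q$ | $\Gamma$ | $U$ |
|---|---|---|---|
| $\ell_p$, Schatten-$p$, $1<p\le2$ | $2$ | $(p-1)^{-1/2}$ | $Cp^*$ |
| $\ell_p$, Schatten-$p$, $2\le p<\infty$ | $p$ | $2$ | $Cp^*$ |
| $\ell_1$, trace norm ($d\ge8$) | $2$ | $C\sqrt{\log d}$ | $C\log d$ |

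The values of $\Gamma$ follow from the uniform convexity inequalities in Ball et al. (1994). In particular, for $1<p\le2$,
$$
\mathbb E\|Y\|_p^2\ge\|\mathbb EY\|_p^2+(p-1)\,\mathbb E\|Y-\mathbb EY\|_p^2.\tag{3}
$$
At exponent $p$, the UMD constant is $p^*-1$ for $\ell_p$ (Burkholder, 1984) and $O(p^*)$ for Schatten-$p$ (Randrianantoanina, 2002). Passing from any exponent to exponent 2 costs an absolute factor (Hytönen et al., 2016, Theorem 4.2.3). The last row follows by taking $p'=\log d$, which changes the norm by a factor of at most $e$.

**Theorem 1 (Parallel speed-up).** *Let Assumptions 1 and 2 hold. If $2^B\ge\mathcal N(\mathcal K,U/T)$, then*
$$
\mathcal E(m,n,T,B)\le\Gamma\left(\frac1{(mn)^{1/q}}+\frac{5U}{Tn^{1/q}}\right).
$$

Thus $T=\lceil Um^{1/q}\rceil$ rounds give six times the centralized guarantee, for every $n$. By a volume bound, $\log_2(1+2T)$ bits per coordinate always suffice. In Examples 3.1 and 3.3 with the $\ell_1$ or trace norm, the number of rounds is $O(\sqrt m\log d)$.

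In Example 3.2, Theorem 1 and (2) give risk $O(\sqrt{p'/(mn)})$ in $O(p'\sqrt m)$ rounds, with $O((4m)^{p'/2}\log(2d))$ bits per message. Hence communication logarithmic in $d$ is compatible with a quadratic reduction in rounds. This holds for all convex Lipschitz losses, including those that do not come from linear models.

The protocol in Theorem 1 is obtained from the minimax theorem. For $\ell_p$ there is an explicit alternative.

**Theorem 2 (Explicit protocol).** *Let the norm be $\ell_p$ with $1<p<\infty$, let $q=\max\{p,2\}$, and suppose $0\in\mathcal K$. The deterministic protocol of Appendix A, followed by one round of averaging, satisfies*
$$
\mathbb EF(\widehat\theta)-\min_{\mathcal K}F\le C_p\left(\frac1{(mn)^{1/q}}+\frac1{Tn^{1/q}}\right).
$$
*Each machine broadcasts one real vector per round. In the first $T$ rounds, this vector minimizes the local empirical risk plus a separable convex function.*

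The next theorem shows that these rates cannot be improved by other messages or by unlimited local computation. Write $L=\log(4mTB)$.

**Theorem 3 (Optimality).** *Let $1\le p<\infty$ and $q=\max\{p,2\}$. Let $\mathcal K$ be the unit ball of $\ell_p^d$, or of the Schatten-$p$ norm on $d\times d$ matrices. If $d\ge C(mn+nT^4L^5)$, then*
$$
\mathcal E(m,n,T,B)\ge c\left(\frac1{(mn)^{1/q}}+\frac1{Tn^{1/q}\log^{3/2}(2m)}\right).
$$

The required dimension depends on $B$ only through its logarithm, so messages of any length polynomial in $d$ are covered. For fixed $1<p<\infty$, the number of rounds needed to reach the centralized rate in high dimension is therefore
$$m^{1/\max\{p,2\}},$$
up to a factor $O_p(\log^{3/2}(2m))$. For $p=1$ it is $\sqrt m$, up to factors polylogarithmic in $m$ and $d$.

One might hope that Theorem 1 holds with $U$ replaced by a constant. This is false.

**Theorem 4 (No speed-up in general).** *For all $m,n,T,B$, there is a normed space of dimension at most $CnT^4L^5$ with the following properties. It satisfies Assumptions 1 and 2 with $q=2$, $\Gamma=CL\sqrt T$ and $U=CL^2T$. On its unit ball,*
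$$
\mathcal E(m,n,T,B)\ge\frac{c}{L^2}\cdot\frac{\Gamma}{\sqrt{nT}}.
$$

For $T\le m$, the right-hand side is the guarantee of the relay, divided by $O(L^2)$. Consequently, attaining $O(\Gamma/\sqrt{mn})$ in every norm that satisfies Assumption 1 with $q=2$ requires $\Omega(m/L^4)$ rounds.

## 5 DISCUSSIONS

We have determined, up to logarithmic factors, the round complexity of high-dimensional non-smooth learning in the $\ell_p$ and Schatten geometries. The speed-up comes from unconditionality of martingale differences and can disappear in other norms.

Several questions remain. Theorem 4 is not a converse for each individual norm, and its constant $\Gamma$ grows with $T$. We do not know whether a polynomial slowdown can occur with $\Gamma$ bounded. We have no efficient protocol for Schatten norms. Finally, our hard losses have exponentially many affine pieces, so the lower bounds do not apply to the subclass of linear models.

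## A RESULTS FOR INDIVIDUAL SEQUENCES

In this section the losses are arbitrary. The proofs are in Appendix B.

**Definition A.1 (Causality).** A protocol is *causal* if, apart from shared randomness:

- each message of machine $j$ depends only on its losses and on earlier messages of machines $1,\dots,j$;
- at the end, machine $j$ computes points $x_{j1},\dots,x_{jn}\in\mathcal K$, where $x_{ji}$ depends only on the messages of machines $1,\dots,j-1$ and on $\ell_{j1},\dots,\ell_{j,i-1}$.

Its average regret against $u\in\mathcal K$ is
$$\operatorname{Reg}(u)=\frac1{mn}\sum_{j,i}\big[\ell_{ji}(x_{ji})-\ell_{ji}(u)\big].$$

**Theorem A.1 (General norms).** *Under the conditions of Theorem 1, there is a randomized causal $T$-round protocol with $B$-bit messages such that, for all losses and all $u\in\mathcal K$,*
$$\mathbb E\operatorname{Reg}(u)\le\Gamma\big((mn)^{-1/q}+5UT^{-1}n^{-1/q}\big).$$

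We next define the explicit protocol in the setting of Theorem 2. Let $f_j=n^{-1}\sum_i\ell_{ji}$. Let $D$ be the Bregman divergence of $\|\cdot\|_p^q$. By uniform convexity, $D(x,y)\ge c_p\|x-y\|_p^q$. Let $\Phi(x,y)=\sum_{r=1}^d\phi(x_r,y_r)$, where $\phi$ is Burkholder's function from Lemma D.3.

For each $j$, the protocol builds a sequence
$$(v_0,v_1,\dots,v_{2T})=(0,a_{1j},z_{1j},\dots,a_{Tj},z_{Tj}).$$
Put $\varepsilon_k=(-1)^{k-1}$ and $S_0=w_0=0$, and define
$$
S_k=S_{k-1}+\varepsilon_k(v_k-v_{k-1}),\qquad w_k=(\nabla_x\Phi-\varepsilon_k\nabla_y\Phi)(v_k,S_k).
$$
Fix $v_0,\dots,v_{k-1}$. By Lemma D.3(c), each coordinate of $w_k$ is a continuous non-increasing function of the same coordinate of $v_k$. Hence there is a differentiable separable convex function $Q_{k,j}$ such that $\nabla Q_{k,j}(v_k)=w_{k-1}-w_k$ for every choice of $v_k$.

With parameters $\gamma,\mu>0$, round $t$ has two steps.

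1. Each machine $j$ broadcasts $a_{tj}\in\operatorname{argmin}_{\mathcal K}\{f_j+\gamma Q_{2t-1,j}\}$.
2. Starting from $z_{t0}=0$, everyone computes $z_{tj}=\operatorname{argmin}_{\mathcal K}\{\gamma Q_{2t,j}+\mu D(\cdot,z_{t,j-1})\}$ for $j=1,\dots,m$.

The second step uses only public information. At the end, machine $j$ runs the online rule of Lemma D.4 on its own losses, with
$$\beta_j=\frac1T\sum_{t=1}^Tz_{t,j-1},\qquad\rho=\frac1T+m^{-1/q}.$$
This protocol is causal.

**Theorem A.2 ($\ell_p$ norms).** *For suitable $\gamma,\mu$ depending only on $p,m,n,T$, this protocol satisfies $\operatorname{Reg}(u)\le C_p\,\rho\,n^{-1/q}$ for all losses and all $u\in\mathcal K$.*

## B PROOF OF RESULTS FOR INDIVIDUAL SEQUENCES

### B.1 Proof of Theorem A.1

**Reduction to a prior.** Put $\eta=U/T$. Fix a cover of $\mathcal K$ by at most $2^B$ balls of radius $\eta$, and fix $\delta>0$.

Adding constants to the losses does not change the regret, so assume that they all vanish at a fixed point of $\mathcal K$. By the Arzelà–Ascoli theorem, a finite set of such losses is $\delta$-dense in the supremum norm. Each machine replaces its losses by elements of this set. We also restrict $u$ and the points $x_{ji}$ to a finite $\delta$-net in $\mathcal K$. Together these replacements cost at most $4\delta$.

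There are now finitely many inputs $((\ell_{ji}),u)$ and finitely many deterministic causal protocols. By von Neumann's minimax theorem, it suffices to find, for each distribution over inputs, a causal protocol whose points before rounding satisfy
$$
\mathbb E\operatorname{Reg}(u)\le\Gamma\big((mn)^{-1/q}+4UT^{-1}n^{-1/q}\big).\tag{4}
$$
The choice $4\delta=\Gamma UT^{-1}n^{-1/q}$ then gives the theorem. Fix such a distribution.

**The protocol.** Let $\mathcal F_{tj}$ be generated by the messages $M_{t'j'}$ with $t'\le t$ and $j'\le j$. It is trivial if $t=0$ or $j=0$. Let $\mathcal D_j$ be generated by the losses of machine $j$.

As in (1), put $a_{tj}=\mathbb E[u\mid\mathcal F_{t-1,j}\vee\mathcal D_j]$. The message $M_{tj}$ is the index of the first ball of the cover that contains $a_{tj}$. Define
$$
\bar a_j=\frac1T\sum_{t=1}^Ta_{tj},\qquad
\mathcal G_{ji}=\mathcal F_{T,j-1}\vee\sigma(\ell_{j1},\dots,\ell_{ji}),\qquad
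x_{ji}=\mathbb E[\bar a_j\mid\mathcal G_{j,i-1}].
$$
This protocol is causal. Induction on $t$ shows that $\mathcal F_{Tj}\subseteq\mathcal G_{jn}$.

Write $\Delta_{ji}Y=\mathbb E[Y\mid\mathcal G_{ji}]-\mathbb E[Y\mid\mathcal G_{j,i-1}]$. The loss $\ell_{ji}$ is measurable with respect to both $\mathcal G_{ji}$ and $\mathcal D_j$. By Jensen's inequality,
$$
\mathbb E\,\ell_{ji}\big(\mathbb E[\bar a_j\mid\mathcal G_{ji}]\big)\le\mathbb E\,\ell_{ji}(\bar a_j)\le\frac1T\sum_t\mathbb E\,\ell_{ji}(a_{tj})\le\mathbb E\,\ell_{ji}(u).
$$
The Lipschitz property now gives
$$
\mathbb E\operatorname{Reg}(u)\le\frac1{mn}\sum_{j,i}\mathbb E\|\Delta_{ji}\bar a_j\|.\tag{5}
$$
Put $z_{tj}=\mathbb E[u\mid\mathcal F_{tj}]$ and decompose
$$
\bar a_j=\frac1T\sum_{t=0}^{T-1}z_{tj}+e_j,\qquad e_j=\frac1T\sum_{t=1}^T(a_{tj}-z_{t-1,j}).\tag{6}
$$

**The public part.** Fix $t$, and let $\psi$ be the function from Lemma D.1. The vector $z_{tj}$ is $\mathcal G_{jn}$-measurable. Applying that lemma conditionally at each step gives
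$$
\sum_i\mathbb E\|\Delta_{ji}z_{tj}\|^q\le\mathbb E\psi(z_{tj})-\mathbb E\psi\big(\mathbb E[z_{tj}\mid\mathcal G_{j0}]\big)\le\mathbb E\psi(z_{tj})-\mathbb E\psi(z_{t,j-1}).
$$
The second inequality is Jensen's. It uses $\mathcal F_{t,j-1}\subseteq\mathcal G_{j0}$ and $\mathbb E[z_{tj}\mid\mathcal F_{t,j-1}]=z_{t,j-1}$. The sum over $j$ telescopes to at most $\Gamma^q$. By Hölder's inequality,
$$
\frac1{mn}\sum_{j,i}\mathbb E\|\Delta_{ji}z_{tj}\|\le\Gamma(mn)^{-1/q}.\tag{7}
$$

**The disagreement.** Fix $j$, and put $a'_{tj}=\mathbb E[u\mid\mathcal F_{t-1,j}\vee\sigma(M_{tj})]$. By the tower property, this is also the conditional mean of $a_{tj}$ given the same $\sigma$-field. It therefore lies in the ball named by $M_{tj}$, so $\|a_{tj}-a'_{tj}\|\le2\eta$.

Since $\mathcal F_{t-1,j}\subseteq\mathcal F_{t-1,j}\vee\sigma(M_{tj})\subseteq\mathcal F_{tj}$, the sequence
$$z_{0j},\ a'_{1j},\ z_{1j},\ \dots,\ a'_{Tj},\ z_{Tj}$$
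is a martingale in $\mathcal K$. The sum of its odd increments is the average of the sum of all increments and their alternating sum. Assumption 2 gives
$$\Big\|\sum_t(a'_{tj}-z_{t-1,j})\Big\|_{L_q}\le\frac{1+U}2\cdot2\le2U.$$
Hence $\|e_j\|_{L_q}\le2\eta+2U/T=4U/T$. Assumption 1 and Hölder's inequality yield
$$
\frac1n\sum_i\mathbb E\|\Delta_{ji}e_j\|\le\Gamma n^{-1/q}\|e_j\|_{L_q}\le4\Gamma UT^{-1}n^{-1/q}.\tag{8}
$$
Substituting (6), (7) and (8) into (5) proves (4). ∎

### B.2 Proof of Theorem A.2

Fix $u\in\mathcal K$. The optimality conditions for the two steps, together with the three-point identity for $D$, give
$$
\begin{aligned}
f_j(a_{tj})-f_j(u)+\gamma\langle w_{2t-2}-w_{2t-1},a_{tj}-u\rangle&\le0,\\
\gamma\langle w_{2t-1}-w_{2t},z_{tj}-u\rangle+\mu D(z_{tj},z_{t,j-1})&\le\mu\big[D(u,z_{t,j-1})-D(u,z_{tj})\big].
\end{aligned}\tag{9}
$$

For fixed $j$, append $v_{2T+1}=u$ and define $S_{2T+1}$ by the same recursion. Summation by parts, followed by Lemma D.3(b) and (a), gives
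$$
\sum_{k=1}^{2T}\langle w_{k-1}-w_k,v_k-u\rangle=\sum_{k=0}^{2T}\langle w_k,v_{k+1}-v_k\rangle\ge\Phi(u,S_{2T+1})\ge\|S_{2T+1}\|^p-\kappa^p,
$$
where $\kappa=p^*-1$.

Let $\bar a_j$ and $\bar z_j$ be the averages over $t\in[T]$. Put $e_j=\bar a_j-\bar z_j$ and $\delta_j=\|\bar z_j-\beta_j\|$. The recursion gives $S_{2T+1}=2Te_j+u$, so
$$\|S_{2T+1}\|^p\ge2T^p\|e_j\|^p-1.$$
Sum (9) over $t$ and $j$, and divide by $mT$. By convexity and $D(u,0)\le1$,
$$
\frac1m\sum_j\Big[f_j(\bar a_j)-f_j(u)+2\gamma T^{p-1}\|e_j\|^p+c_p\mu\delta_j^q\Big]\le\frac{\gamma(1+\kappa^p)}T+\frac\mu m.\tag{10}
$$

We have $\|\bar a_j-\beta_j\|\le\|e_j\|+\delta_j$ and $p\le q$. Lemma D.4 therefore gives, with $\lambda=C_pn^{-1/q}$,
$$
\frac1n\sum_i\ell_{ji}(x_{ji})\le f_j(\bar a_j)+\lambda\rho\left(1+\frac{\|e_j\|^p}{\rho^p}+\frac{\delta_j^q}{\rho^q}\right).\tag{11}
$$
Choose $\gamma=\lambda(\rho T)^{1-p}/2$ and $\mu=\lambda\rho^{1-q}/c_p$. The coefficients of $\|e_j\|^p$ and $\delta_j^q$ in (10) and (11) then agree. Since $\rho T\ge1$ and $m\rho^q\ge1$,
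$$\operatorname{Reg}(u)\le\lambda\rho\left(1+\frac{1+\kappa^p}2+\frac1{c_p}\right).\qquad∎$$

## C PROOF OF SECTION 4

### C.1 Proof of Theorems 1 and 2

In a causal protocol, $x_{ji}$ depends only on shared randomness and on the losses that precede $(j,i)$ lexicographically. For independent samples, this gives $\mathbb E\ell_{ji}(x_{ji})=\mathbb EF(x_{ji})$.

Let $u$ minimize $F$, and put $\bar x_j=n^{-1}\sum_ix_{ji}$. By convexity,
$$\frac1m\sum_j\mathbb EF(\bar x_j)-F(u)\le\mathbb E\operatorname{Reg}(u).$$

For Theorem 1, assign the roles $1,\dots,m$ by a shared uniformly random permutation. Machine 1 outputs the point $\bar x_j$ of its role, and Theorem A.1 gives the bound.

For Theorem 2, the machines broadcast the points $\bar x_j$ and output their average. Convexity and Theorem A.2 give the bound. ∎

### C.2 Proof of Theorem 3

**The statistical term.** This bound is classical. For $p\le2$, the losses $\pm\theta_1$ with a bias of order $(mn)^{-1/2}$ give $c(mn)^{-1/2}$ by the two-point method.

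For $p\ge2$, draw uniform signs $s_1,\dots,s_{2mn}$, and use the loss $-s_I\theta_I$ with $I$ uniform on $[2mn]$. The minimum risk is $-(2mn)^{-1/p}$. At most $mn$ signs are observed, so by Hölder's inequality any estimator has expected risk at least $-(mn)^{-1/p}/2$. The gap is at least $(mn)^{-1/p}/5$. For matrices, use the diagonal entries.

**The communication term for $\ell_p$, $p\ge2$.** Use the instance of Lemma C.2 with the $\ell_p$ norm. Its comparator has norm at most $R=(n(H+1))^{1/p}$.

Each linear functional $g_h$ has dual norm one, and functionals at different depths act on disjoint blocks. Since $|I_c|=T+1$, the losses (12) are $G$-Lipschitz with $G=3(T+1)^{1-1/p}$.

Replace each loss $\ell$ by $\theta\mapsto\ell(R\theta)/(GR)$. Lemma C.2 gives
$$\mathcal E\ge\frac1{10kGR}\ge\frac c{k^{3/2}\,Tn^{1/p}},\qquad k\le C\log(2m).$$

**The other norms.** For $1\le p\le2$, the space $\ell_p^d$ has a subspace of dimension at least $cd$ that is 2-isomorphic to a Euclidean space (Figiel et al., 1977). In the Schatten-$p$ norm, the first row is isometric to $\ell_2^d$ and the diagonal is isometric to $\ell_p^d$.

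In each case, embed the $\ell_q$ instance in the corresponding subspace, and extend its losses to the whole space by Lemma D.2. This changes $GR$ by a factor of at most four. Mapping the output to a nearest point of the subspace increases none of the losses. Lemma C.2 allows outputs of any norm, so the same bound follows. ∎

### C.3 Proof of Theorem 4

Use the instance of Lemma C.2 with $p=2$, but change the norm. Let $Z$ be the span of the $N=2b^H$ vectors $x_{v,s}$. Define $r\in(1,2]$ by $r'=\log N$, and put
$$
\|x\|_Z=\min\Big\{\|\alpha\|_r:\ x=\sum_{v,s}\alpha_{v,s}x_{v,s}\Big\},\qquad
\|\theta\|^2=\sum_{l=1}^n\|\theta_l\|_Z^2\quad(\theta\in Z^n).
$$
Note that $\log N\le CTL^2$.

**The assumptions.** Given a $Z$-valued random vector $Y$, apply (3) to its coefficient vector of minimal norm. The quotient map is a contraction, so
$$\mathbb E\|Y\|_Z^2\ge\|\mathbb EY\|_Z^2+(r-1)\,\mathbb E\|Y-\mathbb EY\|_Z^2.$$
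Summing over the $n$ blocks and telescoping along a martingale proves Assumption 1 with $\Gamma^2=\log N$.

For Assumption 2, lift $X_N-X_0$ to coefficients of minimal norm and take conditional expectations. This gives a martingale in $\ell_r$ whose increments are mapped to those of $X$. Hence the UMD constant of $Z$ at exponent 2 is at most twice that of $\ell_r$, which is $O(\log N)$. Summing squares over the blocks gives the same bound for $Z^n$.

**The lower bound.** The comparator has norm at most $R=\sqrt n$. To bound the Lipschitz constant, evaluate the sum over $i\in I_c$ in (12) at any generator $x_{w,s}$. Up to an error $2(T+1)\nu$, it equals
$$\mathbf 1\{v\ne w\text{ and the first position where they differ lies in }I_c\}.$$
Its constant term is $0$ or $1$. The remaining linear terms $(g_v\pm s)/k$ have absolute value at most $(2+\nu)/k$.

Thus the linear part of every affine piece of (12) is at most $3$ in absolute value on every generator. Its dual norm is at most $3N^{1/r'}=3e$, so we may take $G=9$. After rescaling, Lemma C.2 gives
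$$\mathcal E\ge\frac1{90k\sqrt n}\ge\frac c{L\sqrt n}.$$
This is the claim, because $\Gamma=CL\sqrt T$ is admissible. ∎

### C.4 Supporting Lemmas for Section 4

A *tree instance* of depth $H$ and branching $b$ consists of:

- a level-$i$ pointer $\pi(h)\in[b]$ for each $i\in[H]$ and $h\in[b]^{i-1}$;
- a label $\chi(v)\in\{0,1\}$ for each leaf $v\in[b]^H$.

All pointers and labels are independent and uniform. The *true path* $w$ is defined by $w_i=\pi(w_{<i})$, and the *answer* is $\chi(w)$.

In a *one-way protocol*, speakers $1,\dots,H$ write messages in this order. Speaker $i$ sees the earlier messages, all labels, and all pointers except those of level $i$. The output is a function of the messages.

The following lemma adapts the induction of Viola and Wigderson (2009). We track the fraction of correct answers in order to keep $b$ polynomial in $H$, which Theorem 4 requires.

**Lemma C.1 (Pointer jumping).** *If each speaker writes $A$ bits and $b\ge6912H^3(A+1)$, then the output equals the answer with probability at most $2/3$.*

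*Proof.* Put
$$\gamma=\frac1{12H},\qquad\tau=144H^2(A+1),\qquad\alpha_h=\frac7{12}+h\gamma,\qquad\eta_h=\frac{2H-h}{144H^2}.$$
Then $b\ge4\tau/\gamma$. We prove the following claim by induction on $h\le H$.

> For every $N$, a one-way protocol for $N$ independent instances of depth $h$, with $AN$ bits per speaker, gives at least $\alpha_hN$ correct answers with probability at most $e^{-\eta_hN}$.

Here speaker $i$ is blind to level $i$ in all instances. Shared randomness can be fixed, so it suffices to treat deterministic protocols.

For $h=0$ there are no speakers. Hoeffding's inequality gives the bound $e^{-N/72}\le e^{-\eta_0N}$.

Let $h\ge1$, and consider a protocol that succeeds with probability $P$. Its input consists of the root pointers $J\in[b]^N$ and a collection $Y$ of $Nb$ instances of depth $h-1$. The first message depends only on $Y$.

Draw independent copies $J^1,\dots,J^\tau$ of $J$. By Jensen's inequality, the protocol succeeds on all the inputs $(J^1,Y),\dots,(J^\tau,Y)$ with probability at least $P^\tau$.

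Call $(l,a)\in[N]\times[\tau]$ a *repeat* if $J_l^a=J_l^{a'}$ for some $a'<a$. Reveal the pointers one at a time. Each is a repeat with conditional probability at most $\tau/b\le\gamma/4$. By the exponential Markov inequality, there are at least $\gamma N\tau$ repeats with probability at most
$$e^{-\gamma N\tau}\big(1+(e-1)\gamma/4\big)^{N\tau}\le e^{-\gamma N\tau/2}\le\zeta,\qquad\text{where }\zeta=e^{-\eta_{h-1}N\tau}.$$

Suppose $P^\tau>\zeta$. We can then fix $J^1,\dots,J^\tau$ with fewer than $\gamma N\tau$ repeats, and fix a value of the first message, with the following property. With probability at least $(P^\tau-\zeta)2^{-AN}$ over $Y$, the first message takes this value and all $\tau$ runs succeed.

Now take $N\tau$ independent instances of depth $h-1$, indexed by the pairs $(l,a)$. If $(l,a)$ is not a repeat, place that instance under child $J_l^a$ of root $l$. Fill the rest of $Y$ using shared randomness. Then $Y$ has the correct distribution.

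Speakers $2,\dots,h$ simulate the $\tau$ runs with the fixed first message, using $AN\tau$ bits each. For instance $(l,a)$, output the $l$-th answer of run $a$. On the event above, at least $(\alpha_h-\gamma)N\tau=\alpha_{h-1}N\tau$ answers are correct.

The induction hypothesis gives $(P^\tau-\zeta)2^{-AN}\le\zeta$. Whether or not $P^\tau>\zeta$, we conclude that
$$P^\tau\le(2^{AN}+1)\zeta\le e^{(A+1)N-\eta_{h-1}N\tau}=e^{-\eta_hN\tau}.$$
This proves the claim.

Finally, $\alpha_H=2/3$ and $\eta_H>0$. If a protocol for one instance succeeded with probability above $2/3$, running it on $N\to\infty$ independent instances would contradict the claim. ∎

We now turn tree instances into losses. Put
$$k=\lceil\log_2(100m)\rceil,\qquad H=k(T+1),\qquad b=6912H^3(mB+1),\qquad\nu=\frac1{20(2H+1)}.$$
Let $d_0=\lceil8\nu^{-2}H\log b\rceil$. By Hoeffding's inequality and a union bound, we can fix vectors $\omega_h\in\{\pm1\}^{d_0}$, one for each non-root node $h$, such that $|\langle\omega_h,\omega_{h'}\rangle|\le\nu d_0$ whenever $h\ne h'$.

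Fix $p\ge2$. For $x=(y_1,\dots,y_H,s)\in(\mathbb R^{d_0})^H\times\mathbb R$, define $g_\emptyset(x)=1$, and define $g_h(x)=d_0^{1/p-1}\langle\omega_h,y_i\rangle$ for a node $h$ of depth $i\ge1$. For a leaf $w$ and $s\in\{0,1\}$, put
$$x_{w,s}=\big(d_0^{-1/p}\omega_{w_{\le1}},\dots,d_0^{-1/p}\omega_{w_{\le H}},s\big).$$
Then $g_h(x_{w,s})$ is within $\nu$ of $\mathbf 1\{h\text{ is a prefix of }w\}$.

Draw $n$ independent tree instances $(\pi_l,\chi_l)$, with true paths $w^l$ and answers $s_l^*$. For $c\in[k]$, let
$$I_c=\{i\in[H]:i\equiv c\bmod k\},\qquad V_{lc}=\{v\in[b]^H:v_i=\pi_l(v_{<i})\text{ for all }i\in I_c\}.$$
The parameter is $\theta=(\theta_1,\dots,\theta_n)$, where $\theta_l\in\mathbb R^{Hd_0+1}$ has last coordinate $s_l$. Define the convex functions
$$
\ell^{lc}(\theta)=\max_{v\in V_{lc}}\bigg\{\sum_{i\in I_c}\big[g_{v_{<i}}(\theta_l)-g_{v_{\le i}}(\theta_l)\big]+\frac{g_v(\theta_l)-1+|s_l-\chi_l(v)|}k\bigg\}.\tag{12}
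$$
Let $\mathcal P$ draw $(l,c)$ uniformly from $[n]\times[k]$ and return $\ell^{lc}$. The dimension is $n(Hd_0+1)\le CnT^4L^5$. The *comparator* is $\theta^*=(x_{w^l,s_l^*})_{l\in[n]}$.

**Lemma C.2 (Hard instance).** *Every $T$-round protocol with $B$-bit messages, whose output may have any norm, satisfies*
$$\mathbb E\big[F(\widehat\theta)-F(\theta^*)\big]\ge\frac1{10k}.$$
*The expectation includes the draw of the trees.*

*Proof.* We first bound $F(\theta^*)$. Replace each $g_h(\theta_l^*)$ in (12) by its indicator. Every term with $i\in I_c$ then vanishes, because $v\in V_{lc}$ and $v_{<i}=w^l_{<i}$ force $v_i=w_i^l$. The last term is non-positive, whether or not $v=w^l$. The replacement costs at most $(2H+1)\nu/k$. Hence
$$F(\theta^*)\le\frac1{20k}.$$

For arbitrary $\theta$, choose $v=w^l$ in (12) and sum over $c$. The sum telescopes, which gives
$$
F(\theta)\ge\frac1{nk}\sum_{l=1}^n|s_l-s_l^*|.\tag{13}
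$$

Fix $l$. A given machine draws all $k$ indices $(l,1),\dots,(l,k)$ with probability at most $n^k(nk)^{-k}\le2^{-k}$. So with probability at least $0.99$, every machine $j$ misses some index $(l,c_j)$. Condition on such a draw of all the indices, on the other trees, and on the shared randomness. Tree $l$ remains uniform, and the losses of machine $j$ do not depend on its pointers at the levels in $I_{c_j}$.

We simulate the protocol by a one-way protocol for tree $l$. For $t\le T$, speaker $(t-1)k+c$ writes the round-$t$ messages of all machines with $c_j=c$. This speaker knows their losses and all messages of earlier rounds, and writes at most $mB$ bits. Speaker $Tk+c_1$ computes the output of machine 1 and writes $\mathbf 1\{\widehat s_l>1/2\}$.

By Lemma C.1, this bit differs from $s_l^*$ with probability at least $1/3$. Therefore $\mathbb E|\widehat s_l-s_l^*|\ge0.99/6>0.15$. Combining this with (13) and the bound on $F(\theta^*)$ proves the lemma. ∎

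## D TECHNICAL LEMMAS

**Lemma D.1 (after Pisier, 1975).** *Under Assumption 1, there is a function $\psi$ with $0\le\psi(x)\le\Gamma^q\|x\|^q$ such that every finitely supported $Y$ satisfies*
$$\mathbb E\psi(Y)\ge\psi(\mathbb EY)+\mathbb E\|Y-\mathbb EY\|^q.$$

*Proof.* Let $\psi(x)$ be the infimum of $\Gamma^q\mathbb E\|X_N\|^q-\sum_k\mathbb E\|X_k-X_{k-1}\|^q$ over finite martingales with $X_0=x$. Assumption 1 gives $\psi\ge0$, and the constant martingale gives the upper bound. For the last inequality, start at $\mathbb EY$, jump to $Y$, and continue with a nearly optimal martingale from each value of $Y$. ∎

**Lemma D.2 (Extension).** *Let $\ell$ be convex and $G$-Lipschitz on a closed convex set $E$. Put $\widetilde\ell(x)=\inf_{y\in E}\{\ell(y)+2G\|x-y\|\}$. Then $\widetilde\ell$ is convex, is $2G$-Lipschitz, and equals $\ell$ on $E$. If $\Pi x$ is a point of $E$ nearest to $x$, then $\ell(\Pi x)\le\widetilde\ell(x)$.*

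*Proof.* For $y\in E$ we have $\|\Pi x-y\|\le2\|x-y\|$, so $\ell(\Pi x)\le\ell(y)+2G\|x-y\|$. This proves the last claim. It also shows that $\widetilde\ell$ is finite and equals $\ell$ on $E$. Partial minimization preserves convexity, and a finite-valued infimum of $2G$-Lipschitz functions is $2G$-Lipschitz. ∎

For $1<p<\infty$, put $\kappa=p^*-1$ and $\alpha=p(1-1/p^*)^{p-1}$. For real $x,y$, define
$$V(x,y)=|y|^p-\kappa^p|x|^p,\qquad W(x,y)=\alpha(|y|-\kappa|x|)(|x|+|y|)^{p-1}.$$
If $p\ge2$, let $\phi=V$ on $\{|y|\le\kappa|x|\}$ and $\phi=W$ elsewhere. If $p<2$, exchange the roles of $V$ and $W$. This function is due to Burkholder (1991).

**Lemma D.3 (Burkholder's function).** *The function $\phi$ is continuously differentiable and vanishes at the origin together with its gradient. For $\varepsilon=\pm1$:*

*(a) $\phi\ge V$;*

*(b) $\phi$ is concave along the direction $(1,\varepsilon)$;*

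*(c) $\partial_x\phi-\varepsilon\partial_y\phi$ is non-increasing along the direction $(1,\varepsilon)$.*

*Proof.* Part (a) follows from the pointwise inequality $W\ge V$ (Burkholder, 1991). For $p=2$ we have $\phi=y^2-x^2$ and the rest is immediate, so assume $p\ne2$.

On $|y|=\kappa|x|$, both $V$ and $W$ vanish and have the same gradient. On each coordinate axis, the piece in use has zero normal derivative. Together with homogeneity of degree $p>1$, this gives the differentiability claims.

A line with direction $(1,\varepsilon)$ meets these exceptional sets at finitely many points. It therefore suffices to check that $\phi_{xx}+\phi_{yy}\pm2\phi_{xy}\le0$ and $\phi_{xx}-\phi_{yy}\le0$ inside each piece. By symmetry, take $x,y>0$.

For $V$, we have $V_{xy}=0$ and $V_{xx}\le0\le V_{yy}$. Moreover,
$$V_{xx}+V_{yy}=p(p-1)(y^{p-2}-\kappa^px^{p-2})\le0$$
in the region where $V$ is used.

For $W$, put $s=x+y$, so that $W=\alpha(s^p-p^*xs^{p-1})$. This is affine along $(1,-1)$. Its second derivative along $(1,1)$ is
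$$4\alpha(p-1)s^{p-3}\big[(p-p^*)s-p^*(p-2)x\big].$$
The bracket equals $-p(p-2)x$ if $p>2$ and $p'(p-2)y$ if $p<2$. Both are non-positive. Finally, $W_{xx}-W_{yy}=-2\alpha p^*(p-1)s^{p-2}\le0$. ∎

The last lemma combines the direction–magnitude reduction of Cutkosky and Orabona (2018) with a one-dimensional strategy of McMahan and Abernethy (2013).

**Lemma D.4 (Local online learning).** *In the setting of Theorem 2, let $\beta\in\mathcal K$ and $\rho>0$. There is a deterministic online rule with predictions $x_i\in\mathcal K$ such that, for all losses and all $a\in\mathcal K$,*
$$\frac1n\sum_{i=1}^n\big[\ell_i(x_i)-\ell_i(a)\big]\le C_p\,n^{-1/q}\rho\left(1+\frac{\|a-\beta\|^p}{\rho^p}\right).$$

*Proof.* By Lemma D.2 and linearization, at the cost of a factor two it suffices to treat unconstrained predictions and linear losses $\langle g_i,\cdot\rangle$ with $\|g_i\|_{p'}\le1$.

Predict $\beta+r_iv_i$. Here $v_i$ is produced by mirror descent on the $\ell_p$ unit ball, whose regret is at most $C_pn^{1-1/q}$ (Srebro et al., 2011). Write $a-\beta=rv$ with $r=\|a-\beta\|$ and $\|v\|\le1$. Put $s_i=-\langle g_i,v_i\rangle\in[-1,1]$. The regret equals
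$$\sum_is_i(r-r_i)+r\sum_i\langle g_i,v_i-v\rangle.$$
The second term is at most $C_prn^{1-1/q}$.

For the first term, let $\sigma=\sqrt{p'n}$ and $y_i=s_1+\dots+s_i$. With independent uniform signs $\xi_1,\dots,\xi_n$, define
$$
h_i(y)=\frac{\rho\sigma}{p'}\,\mathbb E\left|\frac{y+\xi_{i+1}+\dots+\xi_n}\sigma\right|^{p'},\qquad r_i=\frac{h_i(y_{i-1}+1)-h_i(y_{i-1}-1)}2.
$$
Convexity gives $h_i(y_i)\le h_{i-1}(y_{i-1})+r_is_i$. By Young's and Khintchine's inequalities,
$$\sum_is_i(r-r_i)\le ry_n-h_n(y_n)+h_0(0)\le\rho\sigma\left(\frac{(r/\rho)^p}p+\frac1{p'}\right).$$
The claim follows from $\sqrt n\le n^{1-1/q}$ and $r\le\rho(1+(r/\rho)^p)$. ∎
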